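# A Counterexample to Hodtani's Rate Region for the Cognitive Radio Channel, and a Short Proof of the Corrected Region

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Hodtani (arXiv:1008.4157) asserts that a region given by fourteen inequalities is achievable for the discrete memoryless cognitive radio channel (CRC). No proof at full strength exists, because the theorem is false: it assigns sum rate two to a channel on which both receivers see the same single bit. For finite alphabets we show that (i) the region becomes achievable after one term is removed from each of three inequalities, and seven other inequalities can then be discarded, (ii) no fixed positive fraction of any of these terms can be kept in a statement valid for all channels and distributions, and (iii) the original rate pairs are achievable when the two public auxiliary variables are independent given the time-sharing variable. The corrected region is a special case of the Rini–Tuninetti–Devroye (RTD) inner bound. We prove it using independent coin flips, type counting and one union bound.

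## I. INTRODUCTION

In the CRC of Devroye, Mitran and Tarokh [2], two senders interfere with each other, and the second knows the message of the first. Inner bounds for this channel usually combine Han–Kobayashi (HK) rate splitting [3] with Gel'fand–Pinsker binning [4]. Hodtani [1, Theorem 3] stated such a bound for four arbitrarily dependent auxiliary variables.

Our aim was to simplify the proof of that theorem. This cannot be done, since the theorem is false, as are the three further descriptions in [1, Theorems 4–6]. We know of no earlier refutation. We therefore give a counterexample, determine which terms must be removed, and prove the corrected statement for finite alphabets.

The corrected region is already contained in [5], so our contribution to achievability is the proof. Instead of drawing lists of codewords, we flip a coin for every possible codeword. The encoder takes the first suitable word whose coin shows heads. Every competing coin is then either untouched or known to show tails, and one estimate gives all the constraints for both receivers.

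Section II fixes the model, and Section III recalls the claim of [1] and the closest proof methods. Section IV states four theorems. Section V describes what survives of the original claim, and Section VI concludes. The theorems are proved in the appendices.

## II. DEFINITIONS

All alphabets are finite and logarithms are binary. Bold letters denote sequences of length $n$, and $a^+=\max\{a,0\}$.

**Cognitive radio channel**

A CRC is a memoryless channel $p(y_1y_2|x_1x_2)$ with two independent uniform messages. Sender $TX_1$ knows the first message and sender $TX_2$ knows both. Receiver $RX_i$ must recover message $i$ from $\mathbf y_i$.

A pair $(R_1,R_2)$ is *achievable* if some sequence of codes has asymptotically at least these rates and vanishing average error probability. The achievable set is closed, by a diagonal argument. Randomized codes achieve nothing more, since a best value of the random seed can be fixed.

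**Modified cognitive radio channel**

As in [1], message $i$ is split into a public part of rate $T_i$ and a private part of rate $S_i$. Each receiver must recover both public parts and its own private part. If $(T_1,S_1,T_2,S_2)$ is achievable in this sense, then its *associated pair* $(T_1+S_1,T_2+S_2)$ is achievable for the CRC.

**Distributions**

The variable $Q$ is used for time sharing, $W_i$ for the public parts and $U_i$ for the private parts. Let $\mathcal P$ be the set of all $Z=(QW_1U_1W_2U_2X_1X_2Y_1Y_2)$ with law

$$p(qw_1u_1w_2u_2)\,p(x_1|qw_1u_1)\,p(x_2|qw_1u_1w_2u_2x_1)\,p(y_1y_2|x_1x_2).\tag{1}$$

The first factor is arbitrary, as in [1, (9)]. The encoders of [1, Appendix A] use the special case $p(x_2|qw_2u_2)$. In all our counterexamples $X_i$ is a function of $U_i$, so they belong to that special case.

We abbreviate

$$\kappa=I(W_1;W_2|Q),\qquad \alpha=I(U_1;W_1|Q),\qquad \beta=I(W_2;U_1W_1|Q),$$

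$$\gamma=I(U_2;U_1W_1W_2|Q),\qquad \mu=I(U_2;W_2|Q)+I(W_2U_2;W_1|Q).$$

## III. RELATED WORKS

**The claimed region**

Let $\mathcal S_H(Z)$ be the set of non-negative quadruples satisfying the following inequalities, which are (10-1)–(10-14) of [1]:

$$
\begin{aligned}
S_1&\le A_1=\beta+I(Y_1;U_1|QW_1W_2),\\
T_1&\le B_1=\alpha+\beta+I(Y_1;W_1|QW_2U_1),\\
T_2&\le C_1=\alpha+I(Y_1;W_2|QU_1W_1),\\
S_1+T_1&\le D_1=\beta+I(Y_1;U_1W_1|QW_2),\\
S_1+T_2&\le E_1=I(Y_1;U_1W_2|QW_1),\\
T_1+T_2&\le F_1=\alpha+I(Y_1;W_1W_2|QU_1),\\
S_1+T_1+T_2&\le G_1=I(Y_1;U_1W_1W_2|Q),\\[4pt]
S_2&\le A_2=\mu-\gamma+I(Y_2;U_2|QW_1W_2),\\
T_2&\le B_2=\mu-\beta+I(Y_2;W_2|QW_1U_2),\\
T_1&\le C_2=\mu+I(Y_2;W_1|QW_2U_2),\\
S_2+T_2&\le D_2=\mu-\beta-\gamma+I(Y_2;U_2W_2|QW_1),\\
S_2+T_1&\le E_2=\mu-\gamma+I(Y_2;U_2W_1|QW_2),\\
T_1+T_2&\le F_2=\mu-\beta+I(Y_2;W_1W_2|QU_2),\\
S_2+T_1+T_2&\le G_2=\mu-\beta-\gamma+I(Y_2;U_2W_1W_2|Q).
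\end{aligned}\tag{2}
$$

Theorem 3 of [1] claims that every point in the closure of $\bigcup_Z\mathcal S_H(Z)$ is achievable.

**The RTD region**

Rini, Tuninetti and Devroye [5, Theorem V.1] proved an inner bound by superposition and binning. Our inequalities (4) below are obtained from theirs by making their variable $U_{2pb}$ constant, eliminating the binning rates and exchanging the users. One also adds time sharing and a prefix channel from $U_1$ to $X_1$.

**Methods of proof**

In a conventional binning proof, the index chosen by the encoder depends on the competing codewords. This dependence needs a separate argument, such as [6, Lemma 1].

Two other approaches are closer to ours:

- Yassaee, Aref and Gohari [7] bin the whole sequence space, and transfer a source code to a channel code by a total variation estimate. Muramatsu and Miyake [8] use constrained random number generators in a related way. From these works we take the view of a codebook as a random subset, and of a rate bound as a difference of conditional entropies.
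- Li and Anantharam [9] replace covering and packing by the Poisson matching lemma. Liu and Li [10] handle several layers through a ranked version of that lemma and a refinement lemma. From them we take the idea of attaching an independent random variable to each message–word pair.

With Bernoulli variables, the standard principle of deferred decisions replaces the dependence, transfer and matching lemmas. Our proof uses no result of [1]–[10].

## IV. MAIN RESULTS

**A counterexample**

**Theorem 1.** Consider the CRC with $X_1\in\{0,1\}$ and $X_2\in\{0,1\}^2$, in which both outputs equal the second bit of $X_2$. Every achievable pair satisfies $R_1+R_2\le1$. Nevertheless, for some $Z\in\mathcal P$,

$$(T_1,S_1,T_2,S_2)=(0,1,0,1)\in\mathcal S_H(Z).$$

Hence Theorem 3 of [1] is false. The same example refutes Theorems 4, 5 and 6 of [1].

**Proof.** See Appendix A.

**Remark.** The error can be located in [1, Appendix A]. When only the private message of $TX_2$ is decoded wrongly, the pair $(\mathbf w_1,\mathbf w_2)$ is given the law $p(\mathbf w_1|\mathbf q)p(\mathbf w_2|\mathbf q)$. Under that law it is jointly typical with probability about $2^{-n\kappa}$. But these are the transmitted words, and the encoder has chosen them to be jointly typical. The resulting bound on $S_2$ is too large by $\kappa$.

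**The corrected region**

Put

$$A_1^*=A_1-\kappa,\qquad C_1^*=C_1-\alpha,\qquad A_2^*=A_2-\kappa.$$

The chain rule gives $\mu=\kappa+I(U_2;W_1W_2|Q)$ and

$$\beta=\kappa+I(W_2;U_1|QW_1),\qquad \mu-\gamma=\kappa-I(U_2;U_1|QW_1W_2).\tag{3}$$

Substituting (3) into (2) yields the equalities in the next statement.

**Theorem 2.** Let $Z\in\mathcal P$, and let the non-negative rates $T_1,S_1,T_2,S_2$ satisfy

$$S_1\le A_1^*=I(U_1;W_2Y_1|QW_1),\tag{4-1}$$

$$T_2\le C_1^*=I(W_2;Y_1|QW_1U_1),\tag{4-2}$$

$$S_1+T_2\le E_1=I(U_1W_2;Y_1|QW_1),\tag{4-3}$$

$$T_1+S_1+T_2\le G_1=I(W_1U_1W_2;Y_1|Q),\tag{4-4}$$

$$S_2\le A_2^*=I(U_2;Y_2|QW_1W_2)-I(U_2;U_1|QW_1W_2),\tag{4-5}$$

$$T_2+S_2\le D_2=I(W_2U_2;Y_2|QW_1)-I(W_2U_2;U_1|QW_1),\tag{4-6}$$

$$T_1+T_2+S_2\le G_2=I(W_1W_2U_2;Y_2|Q)-I(W_2U_2;U_1|QW_1),\tag{4-7}$$

where any inequality whose left side is zero may be ignored. Then $(T_1,S_1,T_2,S_2)$ is achievable for the modified CRC, and so is every limit of such quadruples as $Z$ varies. If (4-2) is omitted, the associated pair is still achievable for the CRC.

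**Proof.** See Appendix B.

**Each correction is necessary**

For $\lambda=(\lambda_1,\lambda_2,\lambda_3)\in[0,1]^3$, define $\mathcal S_\lambda(Z)$ by all fourteen inequalities (2), with $A_1,C_1,A_2$ replaced by

$$A_1^*+\lambda_1\kappa,\qquad C_1^*+\lambda_2\alpha,\qquad A_2^*+\lambda_3\kappa.$$

The choice $\lambda=(1,1,1)$ gives the region of [1].

**Theorem 3.** Fix $\lambda\in[0,1]^3$.

(a) The quadruples in $\mathcal S_\lambda(Z)$ are all achievable, for every channel and every $Z\in\mathcal P$, if and only if $\lambda_1=\lambda_2=\lambda_3=0$.

(b) Their associated pairs are all achievable, for every channel and every $Z\in\mathcal P$, if and only if $\lambda_1=\lambda_3=0$.

**Proof.** See Appendix C.

**Description by rate pairs**

**Theorem 4.** Let $Z\in\mathcal P$ and $b=(A_2^*)^+$. A non-negative pair $(R_1,R_2)$ is achievable for the CRC if

$$
\begin{gathered}
R_1\le G_1,\qquad R_2\le\min\{D_2,\ E_1+b\},\\
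R_1+R_2\le\min\{A_1^*+G_2,\ G_1+b,\ E_1+G_2\},\\
R_1+2R_2\le E_1+G_2+b.
\end{gathered}\tag{5}
$$

**Proof.** See Appendix D.

## V. COROLLARIES OF THE THEOREMS

**Corollary 1.** Let $Z\in\mathcal P$ satisfy $I(W_1;W_2|Q)=0$. Then all rate pairs claimed for $Z$ in [1, Theorems 3 and 4] are achievable. If also $I(U_1;W_1|Q)=0$, as for the HK product distributions, then every quadruple in $\mathcal S_H(Z)$ is achievable for the modified CRC.

**Proof.** When $\kappa=0$, the list (2) includes all of (4) except (4-2), which it also includes when $\alpha=0$. When $\kappa=0$, inequalities (11-3), (11-9), (11-11), (11-13), (11-14), (11-16) and (11-20) of [1] imply (5). ∎

**Corollary 2.** Let $Z\in\mathcal P$ and $(T_1,S_1,T_2,S_2)\in\mathcal S_H(Z)$. Then the quadruple

$$\big(T_1,\ (S_1-\kappa)^+,\ (T_2-\alpha)^+,\ (S_2-\kappa)^+\big)$$

and the pair $\big(T_1+(S_1-\kappa)^+,\ T_2+(S_2-\kappa)^+\big)$ are achievable.

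**Proof.** Each reduced rate is either zero or at most its starred bound. Reducing rates preserves the other inequalities, so Theorem 2 applies. ∎

**Corollary 3.** For any law of $(Q,W_1,X_1,W_2,X_2)$, Theorems 2 and 4 hold with $U_i=X_i$. This gives valid replacements for [1, Theorems 5 and 6].

**Proof.** With $U_i=X_i$, every such law, followed by the channel, has the form (1). ∎

## VI. CONCLUSION

The region of [1] is not achievable in general. For finite alphabets, it is repaired by removing $I(W_1;W_2|Q)$ from the two individual private-rate bounds. If $RX_1$ must recover the other user's public message, then $I(U_1;W_1|Q)$ must also be removed from $C_1$. None of these corrections can be weakened by a fixed factor. Seven inequalities then suffice, and they all follow from one counting estimate.

## APPENDIX A

**Proof of Theorem 1**

Both messages are decoded from the same $n$ bits, so Fano's inequality gives $R_1+R_2\le1$.

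Let $\xi,\eta$ be independent fair bits, let $Q$ be constant, and set

$$W_1=U_1=X_1=\xi,\qquad W_2=U_2=X_2=(\xi,\eta).$$

Then $Y_1=Y_2=\eta$ and $(\alpha,\beta,\gamma,\mu)=(1,1,2,3)$. A term of (2) involving $Y_i$ equals $0$ if it is conditioned on $W_2$ or $U_2$, and equals $1$ otherwise. The constants are therefore:

| | $A_i$ | $B_i$ | $C_i$ | $D_i$ | $E_i$ | $F_i$ | $G_i$ |
|---|---|---|---|---|---|---|---|
| $i=1$ | 1 | 2 | 2 | 1 | 1 | 2 | 1 |
| $i=2$ | 1 | 2 | 3 | 1 | 1 | 2 | 1 |

At $(0,1,0,1)$, every left side in (2) is at most $1$. So this point lies in $\mathcal S_H(Z)$, although its associated pair $(1,1)$ is not achievable.

Theorem 5 of [1] keeps eight of the inequalities and rewrites their constants in terms of $X_1,X_2$, in (14-1)–(14-8). Here $I(W_2;X_1)=I(X_2;W_1)=1$ and $I(X_2;X_1|W_2)=0$, so each rewritten constant equals $1$. That region thus contains the same point.

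Finally, every inequality in [1, Theorems 4 and 6] bounds some $c_1R_1+c_2R_2$ by a sum of at least $c_1+c_2$ constants, counted with multiplicity. Each constant is at least $1$, so both regions contain $(1,1)$. ∎

## APPENDIX B

**Proof of Theorem 2**

We use two elementary facts about fixed finite alphabets [11, Lemmas 2.2 and 2.5]. There are only polynomially many $n$-types. Also, if $\pi$ is a joint $n$-type and $\mathbf a$ has its first marginal as type, then the number of $\mathbf b$ such that $(\mathbf a,\mathbf b)$ has type $\pi$ is $2^{nH_\pi(B|A)+O(\log n)}$, uniformly in $\pi$.

Number the four layers by

$$(V_1,V_2,V_3,V_4)=(W_1,U_1,W_2,U_2),\qquad (r_1,r_2,r_3,r_4)=(T_1,S_1,T_2,S_2),$$

and put $h_k=H(V_k|QV_1\cdots V_{k-1})$. For a set $J$ of layers, write $V_J=(V_k)_{k\in J}$, and similarly for other tuples. Write $r(J)=\sum_{k\in J}r_k$.

Fix $\delta\in(0,1)$, and choose $\varepsilon>0$ such that $3\varepsilon<\delta r_k$ whenever $r_k>0$. Let message $m_k$ take $\lceil2^{n(1-\delta)r_k}\rceil$ values. Round the law of $(Q,V_1,\dots,V_4)$ to an $n$-type $\pi_n$, changing each entry by less than $1/n$. Fix a sequence $\mathbf q$ whose type is the $Q$-marginal of $\pi_n$.

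**Codebook generation:** A *label* in layer $k$ is any pair $z_k=(m_k,\mathbf v_k)$ with $\mathbf v_k\in\mathcal V_k^n$. The *addresses* in layers $1,2,3,4$ are, respectively, all tuples of labels

$$(z_1),\qquad(z_1,z_2),\qquad(z_1,z_3),\qquad(z_1,z_3,z_4).\tag{6}$$

Mark all addresses independently, those in layer $k$ with probability

$$\theta_k=\min\{1,2^{-n(h_k-\varepsilon)}\}.$$

**Encoding:** Given the messages, perform steps $k=1,2,3,4$ in order. Step $k$ runs lexicographically through the words $\mathbf v_k$ for which the type of $(\mathbf q,\mathbf v_1,\dots,\mathbf v_k)$ is the corresponding marginal of $\pi_n$. It selects the first word whose address, formed with $m_k$ and the labels already selected, is marked.

There are $N_k=2^{nh_k+o(n)}\ge1$ words to try, and no mark in layer $k$ has been inspected before. The step therefore fails with probability $(1-\theta_k)^{N_k}$. This is zero if $\theta_k=1$, and at most $\exp(-2^{n\varepsilon+o(n)})$ otherwise. A sender whose search fails transmits a fixed word, and we count an error.

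Sender $TX_1$ performs steps 1 and 2, and $TX_2$ performs all four. The inputs are drawn symbol by symbol from the two input kernels in (1). These draws use fresh randomness, once per $(m_1,m_2)$ for $\mathbf x_1$ and once per $(m_1,\dots,m_4)$ for $\mathbf x_2$. They are part of the random code, so $TX_2$ knows $\mathbf x_1$.

**Decoding:** Let $L_1=\{1,2,3\}$ and $L_2=\{1,3,4\}$. A *candidate* for $RX_i$ is a tuple of labels $z'_{L_i}$. Call it *typical* if every entry of the type of $(\mathbf q,\mathbf v'_{L_i},\mathbf y_i)$ is within $n^{-1/3}$ of the law of $(Q,V_{L_i},Y_i)$. The receiver outputs the messages of the first typical candidate whose three addresses are marked, or a default if there is none.

**Error probability analysis:** Fix the messages. Condition on the record of a successful encoding, that is, on the inspected addresses and their marks.

The symbols of $\mathbf y_i$ are then independent, each drawn from $p(y_i|qv_1v_2v_3v_4)$. For the transmitted candidate, each entry of the joint type has mean within $O(1/n)$ of its target and variance at most $1/n$. By Chebyshev's inequality, this candidate is typical with probability $1-O(n^{-1/3})$. Its addresses are marked by construction.

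Now condition on $\mathbf y_i$ as well. Given the record, $\mathbf y_i$ is independent of the uninspected marks. Hence:

> Every address other than the four selected ones is either known to be unmarked or has not been inspected. The uninspected marks are still independent, with their original probabilities.

Consider a candidate containing a wrong message. Let $J\subseteq L_i$ be the set of layers in which its address differs from the selected one. Three things follow.

1. We have $r(J)>0$, since a layer of rate zero has only one message.
2. Its addresses are all marked with probability at most $\prod_{k\in J}\theta_k$.
3. Its labels outside $J$ are the transmitted ones. By type counting and continuity of entropy, the number of typical candidates with this $J$ is at most
$$2^{n[(1-\delta)r(J)+H(V_J|QV_{L_i\setminus J}Y_i)]+o(n)},$$
uniformly in the record and in $\mathbf y_i$.

By the union bound, the probability that some such candidate passes the decoder's test is at most

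$$2^{n[(1-\delta)r(J)-\Delta_i(J)+3\varepsilon]+o(n)},\qquad \Delta_i(J)=\sum_{k\in J}h_k-H(V_J|QV_{L_i\setminus J}Y_i).\tag{7}$$

By (6), $1\in J$ forces $J=L_i$. At $RX_2$, $3\in J$ also forces $4\in J$. This leaves seven cases, in which all entropies are conditioned on $Q$:

| $i$ | $J$ | $r(J)$ | $\Delta_i(J)$ |
|---|---|---|---|
| 1 | $\{2\}$ | $S_1$ | $H(U_1\mid W_1)-H(U_1\mid W_1W_2Y_1)=A_1^*$ |
| 1 | $\{3\}$ | $T_2$ | $H(W_2\mid W_1U_1)-H(W_2\mid W_1U_1Y_1)=C_1^*$ |
| 1 | $\{2,3\}$ | $S_1+T_2$ | $H(U_1W_2\mid W_1)-H(U_1W_2\mid W_1Y_1)=E_1$ |
| 1 | $\{1,2,3\}$ | $T_1+S_1+T_2$ | $H(W_1U_1W_2)-H(W_1U_1W_2\mid Y_1)=G_1$ |
| 2 | $\{4\}$ | $S_2$ | $H(U_2\mid W_1U_1W_2)-H(U_2\mid W_1W_2Y_2)=A_2^*$ |
| 2 | $\{3,4\}$ | $T_2+S_2$ | $H(W_2U_2\mid W_1U_1)-H(W_2U_2\mid W_1Y_2)=D_2$ |
| 2 | $\{1,3,4\}$ | $T_1+T_2+S_2$ | $H(W_1)+H(W_2U_2\mid W_1U_1)-H(W_1W_2U_2\mid Y_2)=G_2$ |

The hypotheses thus say exactly that $r(J)\le\Delta_i(J)$ whenever $r(J)>0$. The bracket in (7) is then at most $3\varepsilon-\delta r(J)<0$. So the error probability, averaged over the random code, tends to zero. Fix a code that does at least as well as the average, and let $\delta\downarrow0$. Limits are achievable because the achievable set is closed.

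For the associated pair, $RX_1$ need not recover $m_3$. A candidate with $J=\{3\}$ has the correct $(m_1,m_2)$ and causes no error, so (4-2) is not needed. ∎

## APPENDIX C

**Proof of Theorem 3**

Sufficiency in both parts follows from Theorem 2.

For necessity, take any $Z$ and append to each of $W_1,U_1,W_2,U_2$ the same string of $t$ fair bits, independent of $Z$. The terms of (2) involving $Y_i$ do not change. Each of $\kappa,\alpha,\beta,\gamma$ increases by $t$, and $\mu$ increases by $2t$. Consequently:

- the seven bounds in (4) do not change;
- each of $B_1,D_1,F_1,B_2,C_2,E_2,F_2$ increases by at least $t$;
- a bound with coefficient $\lambda_j>0$ increases by $\lambda_jt$.

Suppose a quadruple satisfies all of (4) except the inequality belonging to $\lambda_j$. If $\lambda_j>0$, then it lies in $\mathcal S_\lambda$ of the enlarged variables for large $t$. So it suffices to find one such unachievable quadruple for each $j$, with an unachievable associated pair for $j=1,3$.

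In the three examples, $Q$ and $W_1$ are constant and $M_1,M_2$ denote the users' full messages. We write

$$\Gamma=(A_1^*,C_1^*,E_1,G_1,A_2^*,D_2,G_2).$$

**The case $\lambda_1>0$.** Let $X_1$ be constant and $X_2=(\eta_0,\eta_1)\in\{0,1\}^2$. At each use, the channel draws a fresh fair bit $K$ and outputs

$$Y_1=\eta_0\oplus\eta_1,\qquad Y_2=(K,\eta_K).$$

Take $U_1$ constant, $U_2=X_2$ uniform and $W_2=\eta_0\oplus\eta_1$. Then $\Gamma=(0,1,1,1,1,1,1)$, so $(0,1,0,1)$ violates only (4-1).

For any reliable sequence of codes, let $\mathbf O$ be the $n$ input bits shown to $RX_2$, and let $\mathbf O'$ be the other $n$ input bits. Fano's inequality gives

$$nR_2-o(n)\le I(M_2;\mathbf O|\mathbf K)\le n-H(\mathbf O|\mathbf KM_2).$$

Complementing $\mathbf K$ exchanges $\mathbf O$ and $\mathbf O'$ and preserves the joint law of $\mathbf K$ and the messages. So the same bound holds for $\mathbf O'$. (This is a use of a second receiver with the same marginal law, in the spirit of Sato [12].) Since $(\mathbf K,\mathbf O,\mathbf O')$ determines $\mathbf X_2$,

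$$nR_1-o(n)\le I(M_1;\mathbf Y_1|M_2)\le H(\mathbf X_2|M_2)=H(\mathbf O\mathbf O'|\mathbf KM_2)\le2n(1-R_2)+o(n).$$

Thus $R_1+2R_2\le2$, which excludes $(1,1)$.

**The case $\lambda_2>0$.** Let the inputs be binary, with $Y_1=X_1$ and $Y_2=X_2$. Take independent uniform inputs, $U_1=X_1$ and $W_2=U_2=X_2$. Then $\Gamma=(1,0,1,1,0,1,1)$, so $(0,0,1,0)$ violates only (4-2). In every code, $\mathbf Y_1$ is independent of $M_2$. Hence $RX_1$ cannot recover a public message of $TX_2$ at any positive rate.

**The case $\lambda_3>0$.** Keep the preceding inputs and auxiliary variables, but let $Y_1=X_1\oplus X_2$ and $Y_2=X_2$. Then $\Gamma=(1,1,1,1,0,1,1)$, so $(0,1,0,1)$ violates only (4-5).

The usual strong-interference argument now applies. Having decoded $M_1$, receiver $RX_1$ can compute $\mathbf X_1$, obtain $\mathbf Y_2=\mathbf Y_1\oplus\mathbf X_1$, and decode $M_2$. Both messages are thus recovered from $n$ bits. So $R_1+R_2\le1$, which excludes $(1,1)$. ∎

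## APPENDIX D

**Proof of Theorem 4**

Given a pair satisfying (5), set

$$T_2=(R_2-b)^+,\quad S_2=R_2-T_2,\quad S_1=(R_1+R_2-G_2)^+,\quad T_1=R_1-S_1.$$

These rates are non-negative, because $b\ge0$ and $R_2\le D_2\le D_2+I(W_1;Y_2|Q)=G_2$. Since $A_1^*,E_1\ge0$, the inequalities (5) give

$$
\begin{aligned}
S_1&\le A_1^*,\\
S_1+T_2&=\max\{0,\ R_2-b,\ R_1+R_2-G_2,\ R_1+2R_2-G_2-b\}\le E_1,\\
T_1+S_1+T_2&=\max\{R_1,\ R_1+R_2-b\}\le G_1,\\
T_2+S_2&=R_2\le D_2,\\
T_1+T_2+S_2&=R_1+R_2-S_1\le G_2.
\end{aligned}
$$

Finally, $S_2=\min\{R_2,b\}$ is either zero or at most $A_2^*$. The last assertion of Theorem 2 therefore applies. ∎
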